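# Multi-Bit Watermarks Readable from Every Excerpt: The Capacity for Hidden Markov Sources and an Ergodic Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu, Shen, Wang, Mao and Bu identify the entropy rate as the payload limit of a distortion-free watermark on a stationary ergodic process, when the decoder sees the whole output. We ask how much of this payload survives if every length-$T$ excerpt of a length-$n$ output must decode without its position being known. For stationary irreducible finite-state hidden Markov sources, $n=e^{\rho T}$ with $\rho>0$, and a fixed false-alarm level, we prove that the capacity is
$$\Big(\sup_{s>0}\big\{\mathsf H_{1+s}-(1+1/s)\rho\big\}\Big)_+,$$
where $\mathsf H_{1+s}$ is the Rényi entropy rate. A strong converse holds even under subexponential total KL distortion. Independent codewords guarantee the terms with $s\le1$. We reach the others by using the spread lemma to couple the text with a random table; the key is exponentially large and the encoder is not efficient. For fair bits, this improves the birthday rate $\log2-2\rho$ to the optimal $\log2-\rho$. The improvement does not extend to all ergodic sources: we construct mixing binary processes whose min-entropy rate is arbitrarily close to $\log2$ and whose capacity is at most $(\log2-2\rho)_+$.

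## 1 Introduction

Generated data often reaches a detector in fragments, such as a quoted paragraph or a short read of a synthetic DNA sequence. The fragment does not come with its position, and the person who selected it may have preferred one that is hard to trace.

He et al. [1] describe multi-bit watermarking through four quantities: false alarm, detection error, distortion and rate. For $m$ messages, false-alarm level $\alpha$ and no distortion, the optimal error is $\sum_{x^T}(Q(x^T)-\alpha/m)_+$ [1, 2]. Roughly, a sample is decodable once its surprisal exceeds $\log(m/\alpha)$, so a stationary ergodic source supports every rate below its entropy rate. Their decoder receives exactly the block that was encoded. By stationarity, however, every window of a longer output has the same law as that block. This raises the question: *how large a message can one distortion-free output carry in all of its windows at once?*

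A natural attempt is to put one independent sample of length $n$ per message into the key, and to look for the excerpt in each sample. This combines the independent keys of [3] with the scan over offsets of [4]. False alarms then require surprisal $\log(mn/\alpha)$. There is also a birthday obstruction, since samples for different messages must not share an excerpt. Among $N$ equally likely words, a given sample has about $mn^2/N$ such coincidences. We show that whether this obstruction can be removed depends on the memory of the source. Related work is discussed in Appendix A.

Our contributions are as follows.

- We give a distortion-free scheme in which, with high probability, all excerpts of surprisal at least $\log(mn/\alpha)+O(\sqrt T\log T)$ decode simultaneously. This holds for any fixed stationary Markov source, and for arbitrary sources when surprisal is replaced by a finite-range lower bound (Theorem 1).
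- For a class containing all stationary irreducible finite-state hidden Markov sources, we prove a finite-length converse (Theorem 2) and determine the capacity (Theorem 4).
- For an i.i.d. source with a unique most likely letter and fixed $\alpha$, the capacity is $\min\{\mathsf H(P):\mathsf D(P\|Q)\le\rho\}$. This mirrors the bound $\max\{\mathsf H(P):\mathsf D(P\|Q)\le d\}$ that [1] gives for distortion $d$.
- We construct mixing sources of nearly full min-entropy on which no distortion-free scheme exceeds the birthday rate of fair bits (Theorem 6). Thus stationarity and ergodicity, the hypotheses of [1], do not suffice for the capacity formula.

## 2 Problem Formulation

### 2.1 Notation

The alphabet $\mathcal X$ has finite size $q\ge2$, and logarithms are natural unless stated otherwise. For a process $Q$ and a word $y$, let $Q(y)$ be the probability that the process begins with $y$. Let $Q(y\mid x^t)$ be the probability that $y$ immediately follows the history $x^t$. Histories have positive probability and may be empty. We write $\mathsf D$ for KL divergence. For stationary $Q$ and $s>0$, put
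$$\Lambda_T(s)=\log\sum_{w\in\mathcal X^T}Q(w)^{1+s},\qquad \mathsf H_{1+s}=\liminf_{T\to\infty}\frac{-\Lambda_T(s)}{sT}\in[0,\log q].$$

### 2.2 Multi-Bit Watermark Embedding

A scheme specifies, for each message $j\in[m]$, a joint law $\mathbb P_j$ of a text $X^n$ and a key $\zeta$. The law of $\zeta$ must not depend on $j$. The *distortion* is $\Delta=\max_j\mathsf D(P_{X^n|M=j}\|Q_{X^n})$, and the scheme is *distortion-free* if $\Delta=0$. In that case the text and the key are each independent of the message, which is the strong secrecy assumption of [1].

### 2.3 Detection and Decoding from Excerpts

An *excerpt* is a substring of length $T\le n$. The decoder $\gamma(w,\zeta)\in\{0,1,\dots,m\}$ sees one word $w\in\mathcal X^T$ and the key, and outputs $0$ for "unwatermarked". As in [1], false alarms are controlled in the worst case:
$$\Pr(\gamma(w,\zeta)\neq0)\le\alpha\quad\text{for every }w\in\mathcal X^T.\tag{1}$$
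All schemes below are required to satisfy (1). The error probabilities are
$$\beta_j=\mathbb P_j\big(\gamma(w,\zeta)\ne j\text{ for some excerpt }w\text{ of }X^n\big),\qquad\bar\beta=\frac1m\sum_j\beta_j.$$
Thus $\beta_j$ is the error against a cropper who knows the key and picks the worst excerpt. Setting $n=T$ recovers the problem of [1].

### 2.4 Generative Distributions

**Dominated processes.** A function $\varphi:\mathcal X^r\to[0,A]$ gives each word a *score*
$$\Phi(y)=\sum_{i=1}^{|y|-r+1}\varphi(y_i^{i+r-1}).$$
A process $Q$, not necessarily stationary, is *dominated by* $\varphi$ if
$$Q(y\mid x^t)\le e^{-\Phi(y)}\quad\text{for all words and histories.}\tag{2}$$
For a stationary Markov chain of order $r-1$, take $\varphi$ to be minus the logarithm of the transition probability, and $0$ on forbidden transitions. Then $\Phi(w)=\log(1/Q(w))-O(1)$ whenever $Q(w)>0$. The constant function $\varphi\equiv h$ dominates every process in which all $r$-letter words have conditional probability at most $e^{-hr}$.

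**Decoupled processes.** A stationary process is *decoupled* if there are $K\ge1$ and an integer $g\ge1$ such that, for all words and histories,
$$Q(y\mid x^t)\le KQ(y),\qquad\frac1g\sum_{i=0}^{g-1}Q\big(X_{t+i+1}^{t+i+|y|}=y\mid x^t\big)\ge\frac{Q(y)}K.\tag{3}$$
Every stationary irreducible finite-state hidden Markov source is decoupled. Indeed, let $\pi$ be its stationary state law, $\Pi$ its transition matrix and $g$ its number of states. For a suitable $K$, every state law $\nu$ satisfies $\nu\le K\pi$ and $g^{-1}\sum_{i<g}\nu\Pi^i\ge\pi/K$.

## 3 Trade-Offs for Excerpts of Finite Length

**Theorem 1 (Simultaneous Decoding).** *Fix $\varphi:\mathcal X^r\to[0,A]$. There is $c_0=c_0(q,r,A)$ such that, for all $n\ge T\ge2$, $m\ge1$ and $\alpha,\varepsilon\in(0,1]$, some key law and deterministic decoder satisfy (1) and have the following property.*

*For every $Q$ dominated by $\varphi$ and every $j\in[m]$, the key can be coupled with $X^n\sim Q_{X^n}$ so that, with probability at least $1-\varepsilon$, every excerpt $w$ has $\gamma(w,\zeta)\in\{0,j\}$, and $\gamma(w,\zeta)=j$ whenever*
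$$\Phi(w)\ge\log\frac{mn}{\alpha\varepsilon}+c_0\sqrt T\log T.\tag{4}$$

The decoder needs $\varphi$ but no other knowledge of $Q$. The next theorem shows that the factor $n$ in (4) is necessary.

**Theorem 2 (Converse).** *Let $Q$ be decoupled and put $n'=\lfloor n/(T+g)\rfloor/K$. For $\tau\in(0,1]$, let $B=\{w\in\mathcal X^T:Q(w)\ge\tau\}$. If $2\le J\le n'Q(B)$, then every scheme with distortion $\Delta$ satisfies*
$$1-\bar\beta\le\frac{8(\Delta+1)}J+\frac{2J\alpha}{m\min\{1,n'\tau\}}.\tag{5}$$

**Converse (Sketch).** With high probability the text contains many distinct words of $B$, and all of them must decode to the embedded message. By (1), an average message receives only $\alpha|B|/m$ words of $B$. Appendix B gives the proof.

**Corollary 3 (Fair Bits).** *Let $Q$ be i.i.d. uniform on $\{0,1\}$ and fix $\varepsilon\in(0,1)$. There is $c=c(\varepsilon)$ such that, for large $T$ and $T^2\le n\le2^T$, a distortion-free scheme with $\bar\beta\le\varepsilon$ exists if*
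$$\log(mn/\alpha)\le T\log2-c\sqrt T\log T,$$
*and does not exist if $\log(mn/\alpha)\ge T\log2+\log T+c$.*

*Proof.* Use Theorem 1 with $r=1$ and $\varphi\equiv\log2$. Use Theorem 2 with $K=g=1$, $\tau=2^{-T}$ and $J=16/(1-\varepsilon)$. ∎

In particular, take $m=2$, $\alpha=1$, and generate both texts from one key. Two exactly uniform strings of length $2^{T-O(\sqrt T\log T)}$ can therefore be coupled to share no $T$-letter substring with probability $0.99$. Independent strings already share one at length $2^{T/2+o(T)}$ [18].

### 3.1 Achievability for Theorem 1

We describe the scheme for large $T$ and verify it in Appendix C. Put $\kappa=\log(3nT/\varepsilon)$. Choose a power of two $b\in[\sqrt T,2\sqrt T)$ and a prime $p\in[T^4,2T^4]$. Assign to the messages distinct polynomials $f_j$ over $\mathbb F_p$ of degree at most $\lfloor\log m/\log p\rfloor$.

**Step 1 (Parsing).** In any word $x$, the *context* $c_t$ is the shortest suffix of $x^t$ with length at most $T$ and score at least $\kappa$, if there is one. Position $t$ is *marked* if $c_{t-D},\dots,c_t$ exist and $F(c_{t-D},\dots,c_t)=1$. Here $F$ and $D=O(b\log T)$ come from Lemma 7, which spaces the marks about $b$ apart.

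A *block* is an interval $(t,t']$ between consecutive marks with $t'-t<2b$. Its *address* is $u=(c_t,y)$, where $y=x_{t+1}^{t'}$. Set
$$\ell(u)=\lfloor\Phi(y)/\log p\rfloor-2.$$
Let $\mathcal U$ consist of all pairs $u=(c,y)$ with $|c|\le T$, $|y|<2b$ and $\ell(u)\ge1$. Let $\mathcal U(x)$ be the set of addresses of blocks of $x$ that lie in $\mathcal U$.

**Step 2 (Embedding).** The key is a table of independent uniform entries $\zeta(u)\in\mathbb F_p^{\ell(u)+1}$, for $u\in\mathcal U$. Message $j$ *fits* $u$ if, for some *tag* $a\in\mathbb F_p$,
$$\zeta(u)=\big(a,f_j(a+1),\dots,f_j(a+\ell(u))\big).\tag{6}$$
We couple the text with the table so that, with high probability, $j$ fits every address in $\mathcal U(X^n)$ and nearby addresses use disjoint evaluation points. Contexts may repeat, and repeated contexts cannot be skipped, because a decoder holding one excerpt cannot recognize them. Lemma 8 supplies a coupling that nevertheless preserves both marginals exactly.

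**Step 3 (Decoding).** Parse the excerpt $w$ on its own and put $L(w)=\sum_{u\in\mathcal U(w)}\ell(u)$. Output $j$ if $p^{L(w)}\ge pm/\alpha$ and $j$ is the only message that fits all of $\mathcal U(w)$. Otherwise output $0$.

## 4 Asymptotic Trade-Offs for Stationary Processes

Fix $\rho>0$, $\lambda\ge0$ and $\alpha_0\in(0,1]$. For a rate $R>0$, let
$$n=\lceil e^{\rho T}\rceil,\qquad\alpha=\alpha_0e^{-\lambda T},\qquad m=\lceil e^{RT}\rceil.$$
The capacity $C(\rho,\lambda)$ is the supremum of the rates at which distortion-free schemes achieve $\bar\beta\to0$. It is $0$ if there is no such rate. Define
$$\theta(\rho)=\sup_{s>0}\{\mathsf H_{1+s}-\rho/s\}.$$

**Theorem 4 (Capacity for Decoupled Processes).** *If $Q$ is decoupled, then*
$$C(\rho,\lambda)=\big(\theta(\rho)-\rho-\lambda\big)_+.\tag{7}$$
*Below capacity, there are distortion-free schemes with $\max_j\beta_j\le e^{-\Omega(T)}$. Above capacity, $\bar\beta\to1$ for all schemes with $\Delta\le e^{o(T)}$.*

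The proof is in Appendix D. Informally, the length of the text enters twice. It lowers the surprisal of the most predictable excerpt to about $T\theta(\rho)$. It also forces each message to occupy many words, which costs a further $T\rho$.

**Remark (Memoryless Sources).** For an i.i.d. source, the Gibbs variational formula gives $s\mathsf H_{1+s}=\min_P\{s\,\mathbb E_P\log(1/Q)+\mathsf D(P\|Q)\}$. By Lagrange duality,
$$\theta(\rho)=\min_{\mathsf D(P\|Q)\le\rho}\mathbb E_P\log(1/Q).$$
Suppose the most likely letter $x^*$ is unique. If $\rho<\log(1/Q(x^*))$, a minimizer has $\mathsf D(P\|Q)=\rho$, since otherwise it could be moved toward $\delta_{x^*}$. Using $\mathsf H(P)=\mathbb E_P\log(1/Q)-\mathsf D(P\|Q)$, we obtain
$$C(\rho,0)=\min_{\mathsf D(P\|Q)\le\rho}\mathsf H(P).\tag{8}$$
For $\rho\ge\log(1/Q(x^*))$, both sides are zero.

Part of (7) is achievable with no assumption on memory.

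**Proposition 5 (Independent Codewords).** *For every stationary $Q$,*
$$C(\rho,\lambda)\ge\sup_{0<s\le1}\{\mathsf H_{1+s}-(1+1/s)\rho\}-\lambda.$$

*Proof.* The key consists of $m$ independent samples of $Q_{X^n}$, and the text for message $j$ is the $j$th sample. Decode $w$ as $j$ if $mnQ(w)\le\alpha$ and $w$ occurs in sample $j$ and no other. A union bound gives (1). Another gives, for $s\le1$,
$$\beta_j\le\sum_wnQ(w)\min\{1,mnQ(w)/\alpha\}\le n(mn/\alpha)^se^{\Lambda_T(s)}.\qquad∎$$

**Theorem 6 (Birthday Barrier).** *For every $\delta\in(0,1)$ there is a stationary mixing binary process with $Q(w)\le2^{-(1-\delta)|w|}$ for all words $w$, such that for every $\rho>0$,*
$$(1-\delta)\log2-2\rho\le C(\rho,0)\le(\log2-2\rho)_+.$$

The proof is in Appendix E. All Rényi rates of this process are at least $(1-\delta)\log2$. Given $s>1$ and $\rho<\frac12\log2$, choose $\delta\log2<(1-1/s)\rho$. Then $C(\rho,0)<\mathsf H_{1+s}-(1+1/s)\rho$. So on the class of stationary ergodic processes, **no value $s>1$ can be added to Proposition 5**, whereas for decoupled processes all of them can.

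## 5 Numerical Results

The table evaluates (8) and Proposition 5 for an i.i.d. Bernoulli$(0.4)$ source with $\lambda=0$. Rates and $\rho$ are in bits.

| Minimizer $P(1)$ in (8) | $\rho$ | Capacity | Proposition 5 |
|---|---|---|---|
| 0.35 | 0.008 | 0.934 | 0.934 |
| 0.20 | 0.132 | 0.722 | 0.679 |
| 0.10 | 0.326 | 0.469 | 0.290 |
| 0.05 | 0.480 | 0.286 | 0 |
| 0.01 | 0.662 | 0.081 | 0 |

The entropy rate is $0.971$. The independent-codeword guarantee vanishes at $\rho\approx0.472$, while the capacity stays positive until $\rho\approx0.737$.

These results are information-theoretic benchmarks. Our key is an exponentially large table, and our encoder chooses the whole text at once. We do not treat edits inside an excerpt or distortion proportional to $n$, and we do not know whether the term $\sqrt T\log T$ is necessary.

## Appendix A: Related Works

**Multi-bit limits.** Huang, Tian and Narayanan [2] attain the finite-length error formula with deterministic decoders. The capacities in [6, 7] concern a decoder that sees the entire output. The closest work on rates is Li et al. [3]. They reach the entropy rate under exact alignment with independent keys and a surprisal threshold, and they identify the role of Rényi-2 entropy in key collisions. Proposition 5 adapts that scheme to unknown offsets. Their cropping bound concerns how many positions a watermark must touch, whereas ours concerns its payload.

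**Detection from substrings.** Kuditipudi et al. [4] scan key offsets. Christ, Gunn and Zamir [5] detect all substrings of sufficiently high entropy, for a zero-bit watermark with computational indistinguishability. Context hashing appears in [8], and [9] limits the resulting bias by skipping repeated contexts. Reed–Solomon coding of payloads appears in [10]. To our knowledge, the capacity for simultaneous decoding of all excerpts had not been determined, even for fair bits.

**Techniques.** The spread lemma is due to [11, 12]. The first part of Lemma 8 is a weighted form of its posterior-resampling proof [13], and the second uses McDiarmid's replacement argument [14]. Lemma 7 is standard locally consistent parsing [16, 17]. The function $\theta$ is of the kind found in the Erdős–Rényi law [23]. Benjamini and Kozma [19] couple random walks on $\mathbb Z^4$ to have disjoint traces with positive probability, and Corollary 3 gives a counterpart on the de Bruijn graph. The crosses in Appendix E are grid quorums [20].

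## Appendix B: Proof of Converse (Theorem 2)

Split an initial part of the text into $Kn'$ slots of length $T+g$. In each slot select the excerpt at an independent uniform offset in $\{0,\dots,g-1\}$. Under $Q$, by (3), it equals $w$ with conditional probability at least $Q(w)/K$ given the earlier slots. We can therefore discard selections at random so that the outcomes of the slots are i.i.d., each retaining the word $w$ with probability exactly $Q(w)/K$.

Let $N$ count the distinct retained words in $B$. Its mean satisfies
$$\mu\ge|B|(1-e^{-n'\tau})\ge\tfrac12|B|\min\{1,n'\tau\}.$$
Occupancy indicators are negatively associated, so the Chernoff bound $\Pr(N\le\mu/2)\le e^{-\mu/8}$ applies [21]. If $\mu\ge J$, this gives $\Pr(N<\mu/J)\le e^{-J/8}$. If $\mu<J$, then
$$\Pr(N<\mu/J)=\Pr(N=0)\le e^{-n'Q(B)}\le e^{-J}.$$

Let $E$ be the event that the text contains fewer than $\mu/J$ distinct words of $B$. We have shown $Q(E)\le e^{-J/8}$. Data processing gives $\mathbb P_j(E)\cdot J/8\le\Delta+\log2$.

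Put $B_j=\{w\in B:\gamma(w,\zeta)=j\}$. Its law depends only on the key, and $\sum_j\mathbb E|B_j|\le\alpha|B|$ by (1). If all excerpts decode to $j$ and $E$ fails, then $|B_j|\ge\mu/J$. By Markov's inequality,
$$1-\beta_j\le\frac{8(\Delta+1)}J+\frac{J\,\mathbb E|B_j|}\mu.$$
Averaging over $j$ proves (5). ∎

## Appendix C: Proof of Achievability (Theorem 1)

### C.1 Synchronization

**Lemma 7.** *Let $b$ be a power of two, and let labels be bit strings of a common length $O(T)$. There are $D$ with $b\le D=O(b\log T)$ and a Boolean function $F$ with the following property. For distinct labels $c_1,\dots,c_N$, mark $t\in[D+1,N]$ when $F(c_{t-D},\dots,c_t)=1$. Then consecutive marks are at distance in $[b,2b)$, and any $2b$ consecutive positions of $[D+1,N]$ contain a mark.*

*Proof.* First consider a two-sided sequence whose labels differ at all distances less than $b$. Begin by marking every position. For $h=1,2,4,\dots,b/2$, convert marks with gaps in $[h,2h)$ into marks with gaps in $[2h,4h)$ as follows.

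Color each mark by its label, so that adjacent marks have different colors. Replace each color by the pair consisting of the first bit position where it differs from the next mark's color, and its own bit there. Adjacent colors remain different. After two such replacements there are $O(\log T)$ colors. Keep only the marks whose color is a strict local minimum. The gaps are now between $2h$ and $O(h\log T)$. Cut each gap from the left into pieces of length $2h$, with a last piece of length in $[2h,4h)$.

Each round is shift-equivariant and looks a distance $O(h\log T)$. Hence a final mark depends only on labels within distance $O(b\log T)$. Shifting all marks right by that distance gives a one-sided rule $F$. Finally, a finite sequence of $N>D$ distinct labels extends periodically to a two-sided sequence of the required kind. ∎

### C.2 Coupling the Text with a Uniform Table

**Lemma 8.** *Let $\mathcal U$ and $V_u$, $u\in\mathcal U$, be finite sets, and let $X$ take finitely many values. Attach to each value $x$ a set $U_x\subseteq\mathcal U$ of size at most $n$ and entries $\sigma_x(u)\in V_u$ for $u\in U_x$. Suppose that, for some integer $k\ge1$,*
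$$\Pr(S\subseteq U_X)\le\prod_{u\in S}\frac1{4k|V_u|}\quad\text{for all }S\subseteq\mathcal U.\tag{9}$$
*Then $X$ can be coupled with a uniform $\zeta\in\prod_uV_u$ so that $\zeta$ agrees with $\sigma_X$ on $U_X$ with probability at least $1-n2^{-k}$.*

*Proof.* Give each pair $(u,v)$, $v\in V_u$, the weight $1/(k|V_u|)$. For a set $S$ of pairs, let $\omega(S)$ be the product of their weights. Call a random set $G$ of pairs *spread* if $\Pr(S\subseteq G)\le4^{-|S|}\omega(S)$ for all $S$. By (9), the set $\Gamma(X)=\{(u,\sigma_X(u)):u\in U_X\}$ is spread.

**One resampling step.** Suppose $X\sim\nu$ and $G=G(X)$ is spread. Let $W$ contain each pair independently with probability equal to its weight, independently of $X$. Put $Y=G\cup W$. The likelihood ratio of $Y$ with respect to $W$ is
$$Z(Y)=\sum_x\nu(x)\frac{\mathbf 1\{G(x)\subseteq Y\}}{\omega(G(x))}.$$
Draw $X'$ from the posterior of $X$ given $Y$, which is proportional to these summands, and put $G'=G(X')$. Then $X'\sim\nu$ and $G'\setminus W\subseteq G\cap G'$. Averaging over $W$ gives
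$$\mathbb E\big[4^{|G\cap G'|}Z(Y)\mid X\big]=\sum_x\nu(x)\frac{4^{|G\cap G(x)|}}{\omega(G\cap G(x))}\le\sum_{S\subseteq G}\nu\{x:S\subseteq G(x)\}\frac{4^{|S|}}{\omega(S)}\le2^{|G|}.$$
Take logarithms and apply Jensen's inequality. The quantity $\mathbb E\log Z(Y)$ is a KL divergence, hence nonnegative. Therefore
$$\mathbb E|G'\setminus W|\le\mathbb E|G\cap G'|\le\tfrac12\mathbb E|G|.$$
Moreover, $G'\setminus W$ is spread conditionally on $W$, because it is contained in $G$, which is independent of $W$.

**Iteration.** Start from $G=\Gamma$. In round $i$, condition on $W_1,\dots,W_{i-1}$ and apply the step to the conditional law of the current sample, with
$$G(x)=\Gamma(x)\setminus(W_1\cup\dots\cup W_{i-1})$$
and a fresh copy $W_i$. The preceding paragraph shows that this set is conditionally spread. Each round preserves the law of the sample and halves the expected number of uncovered pairs.

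After $k$ rounds, $W^*=W_1\cup\dots\cup W_k$ is coupled with a copy of $X$ so that $\Gamma(X)\subseteq W^*$ except with probability $n2^{-k}$. Thus, for every set $E$ of values of $X$,
$$\Pr(\exists x\in E:\Gamma(x)\subseteq W^*)\ge\Pr(X\in E)-n2^{-k}.\tag{10}$$
The pairs belong to $W^*$ independently, each with probability at most $1/|V_u|$.

**From sets to tables.** For one $u$ at a time, replace $\{v:(u,v)\in W^*\}$ by an independent uniform singleton $\{\zeta(u)\}$. Fix all other coordinates. Each $\Gamma(x)$ uses at most one value at $u$. So the event in (10) either holds regardless of coordinate $u$, or holds exactly when that coordinate meets some set $V'\subseteq V_u$. In the second case, its probability is at most $|V'|/|V_u|$ before the replacement and exactly $|V'|/|V_u|$ afterwards. Hence, for every $E$,
$$\Pr(\exists x\in E:\zeta\text{ agrees with }\sigma_x)\ge\Pr(X\in E)-n2^{-k}.$$

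We finish with Strassen's theorem [15], which on finite sets is max-flow min-cut. It says that if laws $\nu,\nu'$ and a relation $\mathcal R$ satisfy $\nu(E)\le\nu'(\mathcal R(E))+\eta$ for all $E$, then some coupling gives $\mathcal R$ probability at least $1-\eta$. ∎

### C.3 Analysis of the Scheme

All constants depend only on $q,r,A$. We may assume that $T$ exceeds a large constant and that $\log(mn/(\alpha\varepsilon))\le AT$. Otherwise, for large $c_0$, no word satisfies (4), and $\gamma\equiv0$ suffices. Put $k=\lceil\log_2(3n/\varepsilon)\rceil=O(T)$. For large $T$ we have $3T\ge q$, $4k(T+1)\le p$, and $\ell(u)\le T$ for all $u\in\mathcal U$.

**False alarms.** For fixed $w$, a given message fits all of $\mathcal U(w)$ with probability $p^{-L(w)}$. The decoder can accept only if $mp^{-L(w)}\le\alpha$. This proves (1).

**Good texts.** Call $x^n$ *good* if

- (G1) no two positions at distance at most $T$ have the same context;
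- (G2) no word is the context of more than $T+1$ positions.

Suppose (G1) fails at distance $h\le T$, with the later occurrence of the context starting just after position $t$. That occurrence is a prefix of the infinite repetition of $x_{t-h+1}^t$. So the text continues after $t$ with the shortest prefix of this repetition having score at least $\kappa$. This word is determined by $x^t$, and by (2) it follows with probability at most $e^{-\kappa}$. Summing over $t$ and $h$, (G1) fails with probability at most $nTe^{-\kappa}=\varepsilon/3$.

If (G1) holds and (G2) fails, some word of length at most $T$ and score at least $\kappa$ has $T+2$ disjoint occurrences. By (2), this has probability at most
$$q^{T+1}(ne^{-\kappa})^{T+2}=q^{T+1}\big(\varepsilon/(3T)\big)^{T+2}\le\varepsilon/3.$$

**The addresses satisfy (9).** Put $U_x=\mathcal U(x)$ for good $x$, and $U_x=\emptyset$ otherwise. Let $S$ consist of distinct addresses $(c^{(i)},y^{(i)})$, $1\le i\le s$. For integers $v_i\in[T+1]$, let $t_i$ be the $v_i$th position with context $c^{(i)}$. Each $t_i$ is a stopping time. If $S\subseteq U_X$, then for some choice of $(v_i)$ the intervals $(t_i,t_i+|y^{(i)}|]$ are disjoint and spell the words $y^{(i)}$.

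For fixed $(v_i)$, this event has probability at most $\prod_ie^{-\Phi(y^{(i)})}$. To see this, reveal the text up to the earliest $t_i$, which also identifies $i$. By (2), the next letters spell $y^{(i)}$ with probability at most $e^{-\Phi(y^{(i)})}$. Disjointness forces all remaining stopping times to be at least $t_i+|y^{(i)}|$. We may therefore condition on the text up to that time and repeat with the remaining indices.

Summing over $(v_i)$ and using $e^{-\Phi(y)}\le p^{-\ell(u)-2}$,
$$\Pr(S\subseteq U_X)\le\prod_{u\in S}\frac{T+1}{p^{\ell(u)+2}}\le\prod_{u\in S}\frac1{4k\,p^{\ell(u)+1}}.$$
This is (9) with $V_u=\mathbb F_p^{\ell(u)+1}$.

**Choice of entries.** For good $x$, join two addresses of $U_x$ if they have blocks starting within distance $T$ of each other. By (G2), this graph has maximum degree at most $2T(T+1)$. Color it properly with colors in $\{0,\dots,2T(T+1)\}$, and give each address the tag $a=T\cdot(\text{its color})$. Since $\ell(u)\le T$ and $2T^2(T+1)+T<p$, adjacent addresses have disjoint sets of evaluation points. Let $\sigma_x(u)$ be the right side of (6).

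Let $\mathbb P_j$ be the coupling from Lemma 8. Its text has law $Q_{X^n}$ and its key is uniform. With probability at least $1-\varepsilon$, the text is good and $\zeta$ agrees with $\sigma_X$. Assume this from now on.

**Correct decoding.** Let $w$ be an excerpt. If $\Phi(w)<\kappa$, it has no blocks and decodes to $0$. Otherwise let $t_0$ be the first position with $\Phi(w^{t_0})\ge\kappa$. Contexts computed within $w$ exist exactly on $[t_0,T]$, and there they equal the contexts computed in the whole text. The two sets of marks therefore agree on $[t_0+D,T]$. Every block of $w$ is thus a block of the text with the same address. It follows that $j$ fits all of $\mathcal U(w)$, so $\gamma(w,\zeta)\in\{0,j\}$.

By (G1), the contexts in $w$ are distinct, and hence so are its addresses. Apply Lemma 7, encoding contexts injectively by $O(T)$ bits. It shows that $w$ has at most $T/b$ blocks, which cover all but $D+4b$ of the positions after $t_0$. Grouping the terms of $\Phi(w)$ by their last position gives
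$$\Phi(w)\le\kappa+A+A(D+4b)+\sum_{\text{blocks }y}\big(\Phi(y)+rA\big).$$
Each block, whether or not its address lies in $\mathcal U$, contributes at least $\Phi(y)-3\log p$ to $L(w)\log p$. Therefore
$$L(w)\log p\ge\Phi(w)-\log(n/\varepsilon)-O(\sqrt T\log T).$$
For large $c_0$, condition (4) now implies $p^{L(w)}\ge pm/\alpha$.

Any message $j'$ that fits all of $\mathcal U(w)$ has $f_{j'}=f_j$ at $L(w)\ge1+\log m/\log p$ distinct points. This exceeds the degree of both polynomials, so $j'=j$. Hence $\gamma(w,\zeta)=j$. ∎

## Appendix D: Proof of Theorem 4

The first inequality in (3) makes $\Lambda_r(s)+(1+s)\log K$ subadditive in $r$. By Fekete's lemma,
$$-s\mathsf H_{1+s}=\lim_{r\to\infty}\frac{\Lambda_r(s)}r=\inf_r\frac{\Lambda_r(s)+(1+s)\log K}r.\tag{11}$$
The function $\theta$ is convex with values in $[0,\log q]$, so it is continuous on $(0,\infty)$.

### D.1 Achievability

Suppose $R+\rho+\lambda<\theta(\rho)$. Choose $u$ and $s>0$ with
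$$R+\rho+\lambda<u<\mathsf H_{1+s}-\rho/s.$$
For $v\in\mathcal X^r$, put $\varphi(v)=\frac1r\big(\log\frac1{KQ(v)}\big)_+$ if $Q(v)>0$, and $\varphi(v)=0$ otherwise. By (3), $Q(v\mid x^t)\le e^{-r\varphi(v)}$.

Split the $r$-letter subwords of a word $y$ into $r$ classes according to their starting position modulo $r$. The subwords in one class are disjoint, so $Q(y\mid x^t)\le\exp(-r\sum_{\text{class}}\varphi)$. The geometric mean of these $r$ bounds is (2). Thus $\varphi$ dominates $Q$.

Given any history, the conditional mean of $e^{-sr\varphi}$ on the next $r$ letters is at most $\sum_v(KQ(v))^{1+s}$. Hölder's inequality over the same classes yields
$$\mathbb E\,e^{-s\Phi(X^T)}\le\exp\Big(\frac{T-r+1}r\big[\Lambda_r(s)+(1+s)\log K\big]\Big).$$
Some excerpt has score below $Tu$ with probability at most $ne^{sTu}\,\mathbb E\,e^{-s\Phi(X^T)}$. Since $\rho+su-s\mathsf H_{1+s}<0$, equation (11) makes this $e^{-\Omega(T)}$ for a large fixed $r$. Now apply Theorem 1 with $\varepsilon=e^{-\eta T}$, where $0<\eta<u-R-\rho-\lambda$. ∎

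### D.2 Strong Converse

Suppose $R>0$ and $R+\rho+\lambda>\theta(\rho)$. Choose $\rho'\in(0,\rho)$ and $u',u$ with
$$\theta(\rho')<u'<u<R+\rho+\lambda.$$
Fix $r$ so large that
$$r(u'-\theta(\rho'))\ge\log K,\qquad r(\rho-\rho')>2\log K,\qquad r(u-u')>\log(Kgq^g).$$
We bound from below the mass of $B=\{w\in\mathcal X^T:Q(w)\ge e^{-Tu}\}$.

Put $k=\lfloor T/(r+g)\rfloor$. Let $G$ be the set of $k$-tuples of $r$-letter words with $\prod_iQ(y_i)\ge e^{-kru'}$, and let $\pi_G$ be its probability under $k$ independent samples of $Q_{X^r}$. Then $|G|\le\pi_Ge^{kru'}$. Cramér's theorem for closed half-lines [22, §2.2] gives
$$\lim_{k\to\infty}-\frac1k\log\pi_G=\sup_{s>0}\{-sru'-\Lambda_r(s)\}.$$
By (11) and $s\mathsf H_{1+s}\le s\theta(\rho')+\rho'$, each term of the supremum is at most
$$r\rho'+\log K-s\big[r(u'-\theta(\rho'))-\log K\big]\le r\rho'+\log K.$$

Divide the beginning of a $T$-letter word into $k$ slots of length $r+g$. Let $B'$ be the set of words in which, for some offsets in $\{0,\dots,g-1\}$, the slots spell a tuple of $G$. Choosing the offsets at random and using (3) gives $Q(B')\ge K^{-k}\pi_G$. Counting gives $|B'|\le|G|g^kq^{T-kr}$. Consequently, for large $T$,
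$$\frac{Q(B')}{2|B'|}\ge\tfrac12q^{-(r+g)}(Kgq^g)^{-k}e^{-kru'}\ge e^{-Tu}.$$
At least half the mass of $B'$ lies on words of probability at least $Q(B')/(2|B'|)$. Therefore
$$Q(B)\ge\tfrac12K^{-k}\pi_G\ge\exp\Big(-T\Big(\rho'+\frac{2\log K}r\Big)-o(T)\Big).$$
For every small $\eta>0$ and all large $T$, it follows that $n'Q(B)\ge e^{\eta T}$.

Apply Theorem 2 with $\tau=e^{-Tu}$ and $J=e^{\eta T}$. The first term of (5) tends to zero when $\Delta\le e^{o(T)}$. The second has exponent $\eta-R-\lambda+(u-\rho)_+$, which is negative for small $\eta$. Thus $\bar\beta\to1$. ∎

## Appendix E: Proof of Theorem 6

**Construction.** Choose an integer $T_1\ge4/\delta$ and put $T_{k+1}=4^{T_k}$, so that $\sum_k2/T_k\le\delta$. Choose integers $1\le h_k\le T_k/2$ such that every point of $[0,\frac12]$ is a limit point of $h_k/T_k$.

For $z\in\{0,1\}^{T_k-2h_k}$ and $a\in\{0,1\}^{h_k}$, define the *cross*
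$$\mathcal C(z,a)=\big\{(z,a,e),\ (z,e,a):e\in\{0,1\}^{h_k}\big\}\subseteq\{0,1\}^{T_k}.$$
Two crosses $\mathcal C(z,a)$ and $\mathcal C(z,a')$ always share the word $(z,a,a')$.

We superimpose independent layers. Layer $0$ consists of fair bits. Layer $k\ge1$ is the stationary version of a sequence of i.i.d. cycles, each formed as follows.

1. Draw $z$, $a$ and $v\in\{0,1\}^{h_k}$ independently and uniformly.
2. For each $e\in\{0,1\}^{h_k}$ in a fixed order, write $(z,a,v\oplus e)$ and $(z,v\oplus e,a)$, following each word by $T_k^2$ blanks.
3. Append one more blank with probability $\frac12$.

A cycle lists an entire cross, yet each of its words is individually uniform. Let $X_t$ be the symbol of the highest layer that is not blank at $t$. Layer $k$ covers a given position with probability at most $1/T_k$, so $X_t$ is almost surely well defined.

Each layer is a function of a finite irreducible Markov chain, aperiodic because of item 3, and is therefore mixing. Countable independent products and factors of mixing processes are mixing. Hence $X$ is stationary and mixing.

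**Min-entropy.** Condition on the timing of all layers, which is independent of the words they write. Fix an interval of length $L$. Call layer $k\ge1$ *crowded* if the interval meets $i\ge2$ of its words. Then $L\ge(i-1)T_k^2$, so this layer covers at most $iT_k\le2L/T_k$ positions of the interval.

Together, crowded layers cover at most $\delta L$ positions. Every other position shows a bit of layer $0$, or a bit of the single word that an uncrowded layer contributes. These bits are independent and fair. Thus $Q(w)\le2^{-(1-\delta)|w|}$. Proposition 5 with $s=1$ now gives the lower bound on $C(\rho,0)$.

**Upper bound.** Fix $\sigma\in[0,\frac12]$ with $\sigma\log2<\rho$. Take $T=T_k$ along a subsequence on which $h_k/T_k\to\sigma$. A cycle of layer $k$ has length at most $P=2^{h_k+1}(T+T^2)+1$, and $2P\le n$ for large $k$. The first $2P$ positions contain a complete cycle. Higher layers cover any of these positions with probability at most
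$$2P\sum_{l>k}1/T_l\le4P\cdot4^{-T}\to0.$$
So with probability $1-o(1)$, the excerpts of $X^n$ include an entire cross. For a distortion-free scheme this holds under every message.

Fix the key, and say that message $j$ *owns* $z$ if all words of some cross $\mathcal C(z,a)$ decode to $j$. Crosses with the same $z$ intersect, so each $z$ has at most one owner. Hence at most $2^{T-2h_k}$ messages own anything. The law of the key is the same for all messages, so
$$1-\bar\beta\le o(1)+\frac{2^{T-2h_k}}m.$$
Vanishing error therefore requires $R\le(1-2\sigma)\log2$. Letting $\sigma$ increase to $\min\{\frac12,\rho/\log2\}$ gives $C(\rho,0)\le(\log2-2\rho)_+$. ∎
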